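\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{obs}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of the Dependence Asymptotics of Fractionally Integrated Moving Average Stable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider a symmetric $\alpha$-stable moving average whose kernel is the fractional integral of order $d$ of a function $g$ supported on $[0,\infty)$, where $1<\alpha<2$ and $0<d<1-\frac1\alpha$. For exponentially decaying $g$, Feltes and Lopes found the asymptotic behavior of the difference between its joint characteristic function and the product of the marginal ones. We give a short proof of their theorem, with the same constants. One elementary identity replaces all of their estimates for the kernel, and it only requires $g$ to be bounded and integrable with $sg(s)\to0$. We also determine when the limiting constant is nonzero. For exponentially decaying $g$, it follows that the process has long-range dependence if and only if $\int g\neq0$.
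\end{abstract}

\section{Introduction}

This note concerns long-range dependence for continuous-time moving averages driven by symmetric $\alpha$-stable ($S\alpha S$) noise. Such a process $Y$ has no autocovariance function when $\alpha<2$, and its memory is commonly measured by
\begin{equation}\label{eq:r}
r(t)=r(\theta_1,\theta_2;t):=\E e^{i(\theta_1Y(t)+\theta_2Y(0))}-\E e^{i\theta_1Y(t)}\,\E e^{i\theta_2Y(0)},\qquad \theta_1,\theta_2\in\R .
\end{equation}
Astrauskas et al.\ (1991) obtained the power decay of $r$ for the increments of the linear fractional stable motion (LFSM). Maejima and Yamamoto (2003) did so for the Ornstein--Uhlenbeck process driven by an LFSM. Feltes and Lopes (2022), following the finite variance construction of Marquardt (2006), introduced the fractionally integrated moving average (FIMA) stable process. Its kernel is the fractional integral $h=I_+^dg$ of an exponentially decaying function $g$ supported on $[0,\infty)$. Their main theorem (theorem 4.3; we use the numbering of the arXiv version) says that, for $1<\alpha<2$ and $0<d<1-\frac1\alpha$,
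\begin{equation}\label{eq:FL}
\lim_{t\to-\infty}|t|^{\alpha(1-d)-1}\,r(t)=-KC,
\end{equation}
with explicit constants $K$ and $C$. They write this as $r(t)\sim-KC|t|^{\alpha(d-1)+1}$ and deduce long-range dependence (their theorem 4.4).

The only proof of \eqref{eq:FL} known to us is the original one. It obtains $h\in L^\alpha(\R)$ by a duality argument and then relies on three lemmas. The first is an inequality quoted from Maejima and Yamamoto (2003). The other two give a bound and a limit for auxiliary functions of two variables, each time by cutting a singular integral in half and treating the halves by different methods.

We replace the duality argument and the last two lemmas by the identity
\begin{equation}\label{eq:id}
(1-u)^{d-1}=(1-u)^d+u(1-u)^{d-1},\qquad 0\le u<1 .
\end{equation}
It shows in one step, without cutting the integral, that $x^{1-d}h(x)$ is bounded and converges as $x\to\infty$. The mean value theorem replaces the first lemma. What remains is a rescaling followed by dominated convergence, a step that we keep from Maejima and Yamamoto (2003) and Feltes and Lopes (2022). The proof does not use exponential decay, and the only probabilistic input is the basic description \eqref{eq:cf} of the stable integral.

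Section 2 fixes the notation and the hypotheses. Section 3 contains the whole proof of \eqref{eq:FL}. In Section 4 we derive long-range dependence when $\int g\ne0$, show that this condition cannot be dropped, and recall the link with the LFSM. Section 5 summarizes the results.

\section{Definitions and Preliminary Results}

Throughout the paper,
\[
1<\alpha<2,\qquad 0<d<1-\frac1\alpha,\qquad \gamma:=\alpha(1-d)-1,
\]
so that $0<\gamma<1$. We write $u_+=\max\{u,0\}$, and $\|\cdot\|_p$ for the norm of $L^p(\R)$.

Let $\{L_\alpha(t)\}_{t\in\R}$ be a $S\alpha S$ L\'evy motion with Lebesgue control measure. The stable integral $f\mapsto\int_\R f\,dL_\alpha$ is defined and linear on $L^\alpha(\R)$, and
\begin{equation}\label{eq:cf}
\E\exp\Big\{i\int_\R f(x)\,dL_\alpha(x)\Big\}=\exp\{-\|f\|_\alpha^\alpha\}
\end{equation}
(see chapter 3, in particular proposition 3.4.1, of Samorodnitsky and Taqqu, 1994).

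Let $g:\R\to\R$ be measurable. Feltes and Lopes (2022) assume that
\begin{itemize}
\item[(C1)] $g$ vanishes on $(-\infty,0)$;
\item[(C2)] $|g(s)|\le c_1e^{-c_2s}$ for all $s\geq0$, with constants $c_1,c_2>0$.
\end{itemize}
We always assume (C1) and the following condition, which is weaker than (C2):
\begin{itemize}
\item[(C2$'$)] $g$ is bounded and integrable, and $sg(s)\to0$ as $s\to\infty$.
\end{itemize}

\begin{defin}[FIMA stable process]
Let $h=I_+^dg$ be the left-sided Riemann--Liouville integral of $g$. That is, $h(x)=0$ for $x\le0$, and
\[
h(x)=\frac1{\Gamma(d)}\int_0^xg(s)(x-s)^{d-1}\,ds,\qquad x>0 .
\]
The \emph{FIMA stable process} is
\begin{equation}\label{eq:Y}
Y_d(t)=\int_\R h(t-x)\,dL_\alpha(x),\qquad t\in\R .
\end{equation}
\end{defin}

Lemma \ref{lem} below shows that this process is well defined. From now on, $r$ is the function \eqref{eq:r} with $Y=Y_d$.

\begin{defin}\label{def:lrd}
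The process $Y_d$ has \emph{long-range dependence} at $(\theta_1,\theta_2)$ if $|r(t)|\sim c\,t^{-\delta}$ as $t\to\infty$, for some $c>0$ and $\delta\in(0,1)$.
\end{defin}

This is definition 4.2 of Feltes and Lopes (2022), with the pair $(\theta_1,\theta_2)$ made explicit. Finally, we set
\[
\ell:=\frac1{\Gamma(d)}\int_0^\infty g(s)\,ds\qquad\text{and}\qquad F(a,b):=|a+b|^\alpha-|a|^\alpha-|b|^\alpha .
\]
The function $F$ is continuous, $F(0,b)=0$, and $F(\lambda a,\lambda b)=|\lambda|^\alpha F(a,b)$ for every $\lambda\in\R$.

\section{Main Results I}

In this section we prove \eqref{eq:FL}. One auxiliary lemma is needed.

\begin{lema}\label{lem}
Assume {\rm(C1)} and {\rm(C2$'$)}. The function $q(x):=x^{1-d}h(x)$ is bounded on $(0,\infty)$, and $q(x)\to\ell$ as $x\to\infty$. Moreover, $h\in L^\alpha(\R)$, and $Y_d$ is well defined and stationary.
\end{lema}

\begin{proof}
By definition, $\Gamma(d)q(x)=\int_0^xg(s)(1-s/x)^{d-1}ds$. Hence \eqref{eq:id}, with $u=s/x$, gives
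\begin{equation}\label{eq:key}
\Gamma(d)\,q(x)=\int_0^\infty g(s)\Big(1-\frac sx\Big)_+^d\,ds+\int_0^1xu\,g(xu)\,(1-u)^{d-1}\,du .
\end{equation}
For all $x>0$, the two integrands are dominated by the integrable functions $|g(s)|$ and $(1-u)^{d-1}\sup_{v>0}|vg(v)|$, respectively. So $q$ is bounded. As $x\to\infty$ they tend to $g(s)$ and to $0$, so $q(x)\to\ell$.

Thus $|h(x)|^\alpha=O(x^{-1-\gamma})$. Since also $|h|\le\|g\|_\infty/\Gamma(d+1)$ on $(0,1]$, we have $h\in L^\alpha(\R)$. Stationarity follows from linearity, \eqref{eq:cf} and the translation invariance of $\|\cdot\|_\alpha$.
\end{proof}

\begin{teo}\label{main}
Let $1<\alpha<2$ and $0<d<1-\frac1\alpha$, and assume {\rm(C1)} and {\rm(C2$'$)}. For all $\theta_1,\theta_2\in\R$,
\[
\lim_{t\to-\infty}|t|^{\gamma}\,r(\theta_1,\theta_2;t)=-KC,
\]
where
\[
K=\exp\big\{-(|\theta_1|^\alpha+|\theta_2|^\alpha)\|h\|_\alpha^\alpha\big\},\qquad
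C=|\ell|^\alpha\int_0^\infty F\big(\theta_1y^{d-1},\theta_2(1+y)^{d-1}\big)\,dy .
\]
\end{teo}

\begin{proof}
Let $t=-T<0$. Apply \eqref{eq:cf} to the three expectations in \eqref{eq:r} and substitute $z=-T-x$. This gives
\begin{equation}\label{eq:Delta}
r(-T)=K\big(e^{-\Delta(T)}-1\big),\qquad \Delta(T):=\int_0^\infty F\big(\theta_1h(z),\theta_2h(T+z)\big)\,dz .
\end{equation}
The half-line $z\le0$ contributes nothing, because $F(0,b)=0$. Now put $z=Ty$ and write $h(x)=x^{d-1}q(x)$. By the homogeneity of $F$,
\begin{equation}\label{eq:scaled}
T^\gamma\Delta(T)=\int_0^\infty F\big(\underbrace{\theta_1y^{d-1}q(Ty)}_{a},\ \underbrace{\theta_2(1+y)^{d-1}q(T+Ty)}_{b}\big)\,dy .
\end{equation}
By Lemma \ref{lem}, the integrand tends to $|\ell|^\alpha F(\theta_1y^{d-1},\theta_2(1+y)^{d-1})$ as $T\to\infty$.

To dominate it, let $A=(|\theta_1|+|\theta_2|)\sup|q|$. Then $|b|\le A(1+y)^{d-1}$ and $|a|+|b|\le Ay^{d-1}$. The mean value theorem, applied to $|a+b|^\alpha-|a|^\alpha$, yields
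\begin{equation}\label{eq:dom}
|F(a,b)|\le(\alpha+1)\,|b|\,(|a|+|b|)^{\alpha-1}\le3A^\alpha(1+y)^{d-1}y^{-(1-d)(\alpha-1)} .
\end{equation}
The right-hand side is integrable at $0$, since $(1-d)(\alpha-1)<1$, and at infinity, where it is $O(y^{-1-\gamma})$. By dominated convergence, $T^\gamma\Delta(T)\to C$. In particular $\Delta(T)=O(T^{-\gamma})$, so \eqref{eq:Delta} gives
\[
T^\gamma r(-T)=-KT^\gamma\Delta(T)+O(T^{-\gamma})\longrightarrow-KC .\qedhere
\]
\end{proof}

\begin{obs}
Since (C2) implies (C2$'$), Theorem \ref{main} contains theorem 4.3 of Feltes and Lopes (2022). To recover their form of the constants, put $x=1+y$ in $C$, and use $\Gamma(d)h(-x)=\int_x^0g(-u)(u-x)^{d-1}du$, for $x<0$, in $K$. Their $\alpha$-th powers of $\theta_1$, $\theta_2$ and $\ell$ are to be read as powers of the absolute values.
\end{obs}

\begin{obs}
The ingredients of the proof are classical. Formula \eqref{eq:key} is a rescaled form of the Leibniz rule $xI_+^dg=d\,I_+^{d+1}g+I_+^d[sg(s)]$ (see Miller and Ross, 1993). Under (C2), the bound and the limit for $q$ are the content of lemmas 4.2 and 4.3 of Feltes and Lopes (2022). Related bounds and limits occur in work on fractional differential equations (compare Webb, 2021 and Zhu, 2022), and we claim no novelty for the statement of Lemma \ref{lem}. Writing a kernel as a power times a convergent function is customary for covariances (see, for instance, lemma 3 of Ould Haye and Philippe, 2026). The first inequality in \eqref{eq:dom} is a variant of lemma 5.2 of Maejima and Yamamoto (2003). Our contribution is to notice that \eqref{eq:key} supplies at once the bound and the limit that the theorem needs.
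\end{obs}

\section{Main Results II}

We now draw consequences from Section 3. Nothing below is needed for Theorem \ref{main}.

\subsection{Long-Range Dependence}

To pass from Theorem \ref{main} to long-range dependence one must know that $C\ne0$. This point is left implicit in Feltes and Lopes (2022), and the next theorem settles it.

\begin{teo}\label{lrd}
Let $1<\alpha<2$ and $0<d<1-\frac1\alpha$, and assume {\rm(C1)} and {\rm(C2$'$)}.
\begin{itemize}
\item[\rm(i)] If $\theta_1\theta_2\ell\ne0$, then $C$ is nonzero and has the sign of $\theta_1\theta_2$. Hence $r(t)\sim-KC|t|^{-\gamma}$ as $t\to-\infty$, and $Y_d$ has long-range dependence at $(\theta_1,\theta_2)$, with $\delta=\gamma$.
\item[\rm(ii)] If $\theta_1\theta_2\ell=0$ and {\rm(C2)} holds, then $r(t)=O(|t|^{-1-\gamma})$ as $|t|\to\infty$. Hence $Y_d$ does not have long-range dependence at $(\theta_1,\theta_2)$.
\end{itemize}
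\end{teo}

\begin{proof}
Stationarity gives $r(\theta_1,\theta_2;t)=r(\theta_2,\theta_1;-t)$. The hypotheses are symmetric in $\theta_1$ and $\theta_2$, so it is enough to consider $t\to-\infty$.

(i) If $ab>0$, then $F(a,b)>0$, because $\alpha>1$. If $ab<0$, then $F(a,b)<0$, because $|a+b|<\max\{|a|,|b|\}$. So the integrand defining $C$ has the sign of $\theta_1\theta_2$ at every point, and the claim follows from Theorem \ref{main}.

(ii) If $\theta_1\theta_2=0$, then $r\equiv0$. Suppose that $\ell=0$. In the first integral of \eqref{eq:key} we may then replace $(1-s/x)_+^d$ by $(1-s/x)_+^d-1$, whose modulus is at most $s/x$. In the second we use $(1-u)^{d-1}\le1+u(1-u)^{d-1}$, which follows from \eqref{eq:id}. We obtain
\[
\Gamma(d)|q(x)|\le\frac1x\Big(2\int_0^\infty s|g(s)|\,ds+\frac1d\sup_{s>0}s^2|g(s)|\Big),
\]
and the quantity in parentheses is finite by (C2). Therefore $q(T+Ty)=O(1/T)$, uniformly in $y>0$. The bound for $|b|$ used in \eqref{eq:dom} gains a factor $O(1/T)$, so $T^\gamma\Delta(T)=O(1/T)$. The claim follows from \eqref{eq:Delta}.
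\end{proof}

\begin{obs}
Under (C1) and (C2), long-range dependence thus holds exactly when $\theta_1\theta_2\int g\ne0$. The function $g(s)=(1-s)e^{-s}$, $s\ge0$, satisfies both conditions and has integral zero. So theorem 4.4 of Feltes and Lopes (2022) needs the hypothesis $\int g\neq0$, and part (i) proves that theorem in every case in which it is true.
\end{obs}

\subsection{Representation Through the LFSM}

Feltes and Lopes (2022) also write $Y_d$ as a moving average of the LFSM
\[
M_d(t)=\frac1{\Gamma(d+1)}\int_\R\big[(t-x)_+^d-(-x)_+^d\big]\,dL_\alpha(x),
\]
by means of an isometry and an integration by parts formula (their theorems 3.1, 3.2 and 4.2). We include a proof so that our results can be read in that form too. The argument, by Young's inequality, is that of section 3.1 in Dombry and Jung (2013), which extends the Gaussian construction of Pipiras and Taqqu (2000).

Let $k(s)=s^{d-1}/\Gamma(d)$ for $s>0$, and let $(I_-^df)(x)=\int_0^\infty f(x+s)k(s)\,ds$. We give $L^1(\R)\cap L^\alpha(\R)$ the norm $\|f\|_1+\|f\|_\alpha$, and recall that $\E|L_\alpha(1)|^p<\infty$ for $0<p<\alpha$.

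\begin{prop}
Let $1\le p<\alpha$. There is exactly one continuous linear map $f\mapsto\int_\R f\,dM_d$ from $L^1(\R)\cap L^\alpha(\R)$ to $L^p(\Omega)$ that sends each indicator $\mathbf 1_{(u,v]}$ to $M_d(v)-M_d(u)$. It satisfies
\begin{equation}\label{eq:ibp}
\int_\R f\,dM_d=\int_\R I_-^df\,dL_\alpha,\qquad
\Big\|\int_\R f\,dM_d\Big\|_{L^p(\Omega)}=\|L_\alpha(1)\|_{L^p(\Omega)}\,\|I_-^df\|_\alpha .
\end{equation}
Under {\rm(C1)} and {\rm(C2$'$)}, for each $t$ we have $Y_d(t)=\int_\R g(t-x)\,dM_d(x)$ almost surely.
\end{prop}

\begin{proof}
Young's inequality gives
\[
\|I_-^df\|_\alpha\le\|k\mathbf 1_{(0,1]}\|_1\|f\|_\alpha+\|k\mathbf 1_{(1,\infty)}\|_\alpha\|f\|_1 ,
\]
and both norms involving $k$ are finite. So we may define the map by the first formula in \eqref{eq:ibp}. By \eqref{eq:cf}, its value has the law of $\|I_-^df\|_\alpha L_\alpha(1)$, which proves the second formula and continuity. It takes the required values on indicators, because $\Gamma(d+1)(I_-^d\mathbf 1_{(u,v]})(x)=(v-x)_+^d-(u-x)_+^d$. It is unique because step functions are dense. Finally, $f=g(t-\cdot)$ belongs to $L^1(\R)\cap L^\alpha(\R)$, and $I_-^df=h(t-\cdot)$.
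\end{proof}

\section{Conclusions}

For $1<\alpha<2$ and $0<d<1-\frac1\alpha$, the theorem of Feltes and Lopes rests on one fact about the kernel: $x^{1-d}(I_+^dg)(x)$ is bounded and has a limit at infinity. Formula \eqref{eq:key} gives this fact directly for every bounded integrable $g$ on $[0,\infty)$ with $sg(s)\to0$, and Theorem \ref{main} follows by rescaling. For $\theta_1\theta_2\ne0$, the process then has long-range dependence whenever $\int g\ne0$. When $g$ decays exponentially, the same formula shows that this condition is also necessary.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Astrauskas, A., L\'evy, J.B. and Taqqu, M.S. (1991). The asymptotic dependence structure of the linear fractional L\'evy motion. \emph{Lithuanian Math. J.} 31(1).

Dombry, C. and Jung, P. (2013). Approximation of stable random measures and applications to linear fractional stable integrals. arXiv:1302.4011.

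Feltes, G.L. and Lopes, S.R.C. (2022). Fractionally integrated moving average stable processes with long-range dependence. \emph{ALEA, Lat. Am. J. Probab. Math. Stat.} 19, 599--615. arXiv:2011.06067.

Maejima, M. and Yamamoto, K. (2003). Long-memory stable Ornstein--Uhlenbeck processes. \emph{Electron. J. Probab.} 8, no.\ 19, 1--18.

Marquardt, T. (2006). Fractional L\'evy processes with an application to long memory moving average processes. \emph{Bernoulli} 12(6), 1099--1126.

Miller, K.S. and Ross, B. (1993). \emph{An Introduction to the Fractional Calculus and Fractional Differential Equations}. Wiley, New York.

Ould Haye, M. and Philippe, A. (2026). Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.

Pipiras, V. and Taqqu, M.S. (2000). Integration questions related to fractional Brownian motion. \emph{Probab. Theory Related Fields} 118, 251--291.

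Samorodnitsky, G. and Taqqu, M.S. (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall, New York.

Webb, J.R.L. (2021). A fractional Gronwall inequality and the asymptotic behaviour of global solutions of Caputo fractional problems. \emph{Electron. J. Differential Equations} 2021, no.\ 80.

Zhu, T. (2022). Attractivity of solutions of Riemann--Liouville fractional differential equations. \emph{Electron. J. Qual. Theory Differ. Equ.} 2022, no.\ 52, 1--12.

\endgroup
\end{document}
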